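# Scheduling on Identical Processors with Migration Factor 2^{O(1/ε)}, and a Disproof of the Max-Gap Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen and Robenek based an approximation scheme for makespan minimization on max-gap(A_δ), the largest distance from a solution of the configuration LP to a closest integral solution. They conjectured that it is polynomial in 1/δ. We disprove this by showing max-gap(A_δ) ≥ 2^{Ω((1/δ) log(1/δ))}. If the integral solution may use bins of size 1+4δ instead of 1+δ, we show that the worst-case distance drops to 2^{Θ(1/δ)}.

The method behind this upper bound also works online, which gives our main result. For jobs that arrive one by one on identical processors and never leave, there is a deterministic (1+ε)-competitive algorithm with worst-case migration factor 2^{O(1/ε)}. This improves the factor 2^{O((1/ε) log²(1/ε))} of Sanders, Sivadasan and Skutella. It matches the recent lower bound of Deppert, Fischer, Mathwieser and Verschae up to the constant in the exponent.

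## 1 Introduction

In the problem P||Cmax, jobs with processing times p_j are assigned to m identical processors so that the maximum load, the makespan, is minimized. We write OPT for the optimum. In the online version the jobs arrive one at a time. An algorithm has *migration factor* β if, whenever a job of size p arrives, it reassigns earlier jobs of total size at most βp. It is *(1+ε)-competitive* if its makespan is at most (1+ε)OPT after every arrival.

Both versions are usually approached through an integer program. The large jobs are rounded to sizes δ(1+δ)^j ∈ [δ, 1+δ], with n_j jobs of the j-th size. A *configuration* c is a multiset of these sizes, and a(j,c) is the multiplicity of the j-th size in c. For κ ≥ 1, let ILP_κ be the system

Σ_c x_c ≤ m,  Σ_c a(j,c) x_c ≥ n_j for all j,  x_c ∈ ℤ≥0,

where c ranges over the configurations of total size at most 1+κδ. Define

gap_κ(δ) = sup_x min_y ‖x − y‖_∞.

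The supremum is over all right-hand sides for which ILP₁ is feasible and all solutions x of the LP-relaxation of ILP₁. The minimum is over the solutions y of ILP_κ. With A_δ = (a(j,c)) for κ = 1, the value gap₁(δ) is the quantity max-gap(A_δ) of Jansen and Robenek [9].

**Known Results.** From the theorem of Cook et al. [4], Jansen and Robenek [9] obtained max-gap(A_δ) ≤ 2^{O((1/δ) log²(1/δ))}. They conjectured a polynomial bound, left lower bounds open, and suggested applying their approach online. Later offline schemes avoided the conjecture [8]. The recent scheme of Jansen [6] computes a (1+ε)-approximation for an instance I in time 2^{O((1/ε) log(1/ε))} + poly(|I|). Berndt, Jansen and Lassota [1] proved exponential proximity bounds for configuration ILPs, but with an objective function that singles out chosen columns.

Sanders, Sivadasan and Skutella [11] used ILP sensitivity to obtain a (1+ε)-competitive algorithm with migration factor 2^{O((1/ε) log²(1/ε))}. Deppert et al. [5] proved that, for ε ≤ 1/1762, every deterministic (1+ε)-competitive algorithm has migration factor larger than 2^{1/(880ε)−2}. For bin packing, where additional bins may be opened, Jansen and Klein [7] achieved polynomial migration by maintaining approximate LP solutions.

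**Our Results.** We give a deterministic (1+ε)-competitive algorithm for job arrivals on identical processors with migration factor 2^{O(1/ε)} (Theorem 2.4). The bound holds at every single arrival and does not depend on m. Together with [5], this shows that the best migration factor of a deterministic algorithm is 2^{Θ(1/ε)}. An arrival costs at most one call to an offline approximation scheme and 2^{O(1/ε)} poly(|I|) further time.

We also prove, for sufficiently small δ, that

max-gap(A_δ) ≥ 2^{Ω((1/δ) log(1/δ))}  and  gap_κ(δ) = 2^{Θ(1/δ)} for every fixed κ ≥ 4

(Theorem 4.3). So the conjecture of [9] is false, even with slightly enlarged bins. On the other hand, enlarging the bins provably lowers the order of the exponent. For max-gap(A_δ) itself, a factor log(1/δ) in the exponent remains open.

**Methods.** The configuration ILP has Θ((1/δ) log(1/δ)) rows. We merge neighbouring sizes into O(1/δ) *cells* and keep only the number of jobs per cell exact. For an individual size we tolerate a small relative error. The difficulty is that multiplicities can differ enormously, so a change that is negligible for a frequent size can ruin a rare one.

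We therefore move towards an exact solution completely on the rare configurations and hardly at all on the frequent ones, with a slow transition in between. The transition is possible at most orders of magnitude, because the obstructions multiply into a single subdeterminant. Online, we repeat this correction at every order of magnitude and average it over time.

Several ingredients come from earlier work. Assigning jobs to slots of coarse size classes appears in Buchem et al. [2], and our grouping of slots is that of Shmoys and Tardos [12]. Ordering variables by magnitude is in the spirit of Vavasis and Ye [13]. Rounding along circuits follows [4], and small jobs are treated as in [11]. Our lower bound uses big jobs that leave prescribed gaps, as in [3, 5], and a doubling chain, as in [1, 5].

**Organization of the paper.** Section 2 describes the online algorithm. Section 3 proves the theorem on integer programs that it relies on. Section 4 contains the bounds for max-gap(A_δ) and gap_κ(δ). Throughout, ‖·‖ is the ℓ₁-norm.

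## 2 Online Scheduling on Identical Processors

Let 0 < ε ≤ 1. Choose a sufficiently large integer N = Θ(1/ε) with N ≥ 21/ε, and put δ = 1/N. Algorithm 1 gives an overview.

> **Algorithm 1** Arrival of a job
>
> 1. Update the scale σ. If it changes, start a new phase from the current schedule.
> 2. If the job is small, put it on a least loaded processor and stop.
> 3. Compute an offline (1+δ)-approximate schedule and its configuration vector z(t).
> 4. Compute the vector y(t) of Theorem 2.2.
> 5. Rearrange the large jobs according to y(t), using Lemma 2.3.
> 6. Remove the small jobs from all processors whose large jobs have changed. Reinsert them one by one on a least loaded processor.

**Rounding.** Every size is rounded up to the next value δ(1+δ)^j with j ∈ ℤ. Let LB be the maximum of the largest job size and the average load. Let σ be the power of two with σ ≤ LB < 2σ. Then σ ≤ OPT < 4σ, and σ never decreases. A *phase* is a maximal period with constant σ.

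A job is *large* if its rounded size is at least δσ, and *small* otherwise. The *types* are the rounded values in [δσ, 8σ]; their number is R = O(N log N). In this section, 𝒞 is the set of multisets of types with total size at most 8σ, including the empty one.

**Cells.** Let L = 2⌈log² N⌉ ≤ N. Types of size at least σ/L are grouped into cells according to the intervals [iδσ, (i+1)δσ). Smaller types are grouped into runs of L/2 consecutive types, where one run may be shorter. Since (1+δ)^{L/2} ≤ 1+Lδ, any two types p, p′ of one cell satisfy

p′ ≤ p + δ·min{σ, Lp}.  (1)

Let A be the matrix whose column c ∈ 𝒞 counts the jobs of each type in c. Its column sums are at most 8N. Let B count the jobs of each cell, with one additional row of ones.

**Lemma 2.1.** The number of configurations and the absolute values of all subdeterminants of B are at most 2^{O(N)}.

*Proof.* Scale to σ = 1. The types p₀ < p₁ < … satisfy Np_j ≥ 1+jδ. Hence

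|𝒞| ≤ e^{8N} Π_j (1 − e^{−Np_j})^{−1} ≤ exp(8N + 2 Σ_j e^{−1−jδ}) ≤ e^{10N}.

Multiply the row of each cell by its smallest size ω, and put ω = 1 for the row of ones. Every column then has norm at most 9. By Hadamard's inequality, each subdeterminant of B is at most the product of the numbers 9/ω ≥ 1 over all rows. The cells given by intervals contribute at most Π_{1≤i≤8N} (9N/i) = 2^{O(N)}. There are at most 2R/L + 1 = O(N/log N) other cells, and each contributes at most 9N. ∎

**Soft constraints for large jobs.** We keep the rows of B exact and allow a relative error in the rows of A. We state the result for arbitrary matrices.

Let A ∈ ℤ≥0^{R×𝒞} have entries at most a, where a ≥ 1. Let B ∈ ℤ^{d×𝒞} have all subdeterminants at most Γ in absolute value, where Γ ≥ 1 is an integer. Let 1/η ≥ 8 be an integer, and put

k = d + 2R + 1,  K = ln(akΓ|𝒞|) + √(k/η) + (1/η) ln(ak/η).  (2)

**Theorem 2.2.** Let vectors z(0), z(1), … ∈ ℤ≥0^𝒞 be revealed one by one, and write b(t) = Az(t). Suppose that ‖Bz(t) − Bz(t−1)‖ ≤ 1 and 0 ≤ b_j(t) − b_j(t−1) ≤ 1 for all j and t ≥ 1. Suppose also that some upper bound U on all b_j(t) is known. Then one can choose online vectors y(t) ∈ ℤ≥0^𝒞, with y(0) = z(0), such that

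- (a) By(t) = Bz(t) and Ay(t) ≤ (1+13η) b(t);
- (b) every column used by y(t) is used by one of z(0), …, z(t);
- (c) ‖y(t) − y(t−1)‖ ≤ 2^{O(K)}.

Step t takes time 2^{O(K)} times a polynomial in log U and the encoding length of z(0), …, z(t).

The proof is given in Section 3. We apply the theorem anew in each phase, with a = 8N, U = 8Nm and η = 1/(13L). Lemma 2.1 gives K = O(N).

The vector z(0) counts the configurations formed by the large jobs in our own schedule when the phase starts, before the new job is placed. For t ≥ 1, z(t) counts those of the offline schedule computed at the t-th large arrival of the phase. Each such arrival adds one job to one type and one cell, so the hypotheses hold.

**Allocating large jobs.** Suppose there are b_j large jobs of type j. Call y ∈ ℤ≥0^𝒞 *admissible* if it uses m configurations, has the correct number of jobs in each cell, and satisfies Ay ≤ (1+1/L)b. By (a), y(t) is admissible.

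We view a configuration as a list of *slots* of nonincreasing size, cut into *groups* of L consecutive slots. The last group may be shorter. A *realization* of y consists of three choices:

- Each configuration c is given to y_c processors.
- Exactly max{0, (Ay)_j − b_j} slots of type j are *marked*, with at most one mark in each group.
- Every slot receives one large job. The job has the type of the slot if the slot is unmarked, and lies in the cell of the slot otherwise.

At the start of a phase, our schedule is a realization of z(0) without marks.

**Lemma 2.3.** Every admissible y has a realization. In a realization, a processor whose configuration has size ℓ receives large jobs of total rounded size at most ℓ + δ(σ+ℓ). Suppose that one job is added and y′ is admissible for the new job set. Then any realization of y can be turned into one of y′ by changing O(NR(‖y−y′‖+1)) processors.

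*Proof.* Consider the bipartite multigraph whose vertices are the types and the groups, and whose edges are the slots. A marking is an edge set with prescribed degrees at the types and degree at most one at the groups. Spreading the marks of each type evenly over its slots puts at most 1/L on each slot. This is a fractional solution, so an integral one exists.

There are min{(Ay)_j, b_j} unmarked slots of type j, so they can all be filled. In each cell, the number of remaining jobs equals the number of marked slots.

By (1), a marked slot in the first group of a processor causes an excess of at most δσ. A marked slot of size p in a later group causes at most δLp, and Lp is at most the size of the preceding group. Summing gives the load bound.

For the update, let X = 8N‖y−y′‖ + 1. Change the configurations of at most ‖y−y′‖ processors, leaving their new slots empty and unmarked. At most X marks are lost, and the required numbers of marks change by at most X in total. After superfluous marks are deleted, at most 2X marks are missing. A complete marking exists, so each missing mark can be gained along an augmenting path. Such a path visits each type at most once and has fewer than 2R edges. Thus O(RX) slots are new or change their status, and we vacate them.

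Fill every empty unmarked slot with a job of its type that is not already in an unmarked slot. Each such step vacates at most one marked slot. Finally, fill the empty marked slots with the remaining jobs of their cells. ∎

**Small jobs.** A small job is always put on a least loaded processor. Afterwards this processor has load at most OPT + δσ ≤ (1+δ)OPT.

### 2.1 Bounds for the makespan and the migration factor

We claim that the large jobs on each processor always have total rounded size at most

(1+δ)² OPT + 18δσ.  (3)

When a phase starts, σ at least doubles and no small job becomes large. By induction, the configurations of z(0) therefore have size at most (1+δ)²OPT + 9δσ ≤ 8σ. The same bound holds for those of z(t), t ≥ 1, and hence for those of y(t) by Theorem 2.2(b). Lemma 2.3 adds at most 9δσ. This proves (3).

Consider the last modification of a processor. Either it then received a small job, or it then held only large jobs. In both cases its load is at most (1+21δ)OPT ≤ (1+ε)OPT.

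A small arrival causes no migration. At a large arrival, jobs leave at most 2^{O(N)} processors, by Theorem 2.2(c) and Lemma 2.3. Each of these processors has load less than 8σ, and the new job has size at least δσ/2. We have shown the following.

**Theorem 2.4.** For every 0 < ε ≤ 1 there is a deterministic (1+ε)-competitive algorithm for makespan minimization on identical processors under job arrivals with migration factor 2^{O(1/ε)}. Each arrival requires at most one call to an offline approximation scheme with accuracy Θ(ε), and 2^{O(1/ε)} poly(|I|) further time, where I is the current instance.

## 3 Integer Programs with Soft Constraints

In this section A, B, η, k and K are as in (2). We write g ⊑ v if every g_c lies between 0 and v_c.

We use the standard *circuit decomposition* [10, 4]. Every v ∈ ker B is a sum Σ λ_i g_i of at most |supp v| terms with λ_i > 0 and λ_i g_i ⊑ v. Here each g_i ∈ ker B is integral and has at most d+1 nonzero entries, each of absolute value at most Γ. In particular, ‖g_i‖ ≤ kΓ.

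### 3.1 Correcting the rare rows

The *logarithmic measure* of a set E ⊂ (0,∞) is ∫_E ds/s. The first lemma says that a kernel vector can be cut off at most orders of magnitude.

**Lemma 3.1.** Let v ∈ ker B have at most k nonzero entries, put μ_c = |v_c|, and let Y > 0. There is a set E of logarithmic measure at most 4 ln Γ + 2k/Y with the following property. For every s > 0 outside E there is a vector g^s ∈ ker B with

g^s_c = v_c if μ_c ≤ s,  |g^s_c| ≤ min{Y√(sμ_c), kΓs} if μ_c > s.

*Proof.* We work on the support of v. Scan the columns of B by nonincreasing μ_c, and select each column that is linearly independent of those selected before. Let I be the set of selected columns and J the set of the others. For c ∈ J write B_c = Σ_{i∈I} T_{ic} B_i. Then

T_{ic} = 0 whenever μ_i < μ_c.  (4)

Every subdeterminant of T is, up to sign, a quotient of two subdeterminants of B. So it is at most Γ in absolute value.

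For c ∈ J put g^s_c = v_c if μ_c ≤ s, and g^s_c = 0 otherwise. For i ∈ I put g^s_i = −Σ_{c∈J} T_{ic} g^s_c. Then g^s ∈ ker B, and all its entries are at most kΓs in absolute value. If μ_i ≤ s, then (4) and Bv = 0 give g^s_i = v_i.

Call an interval [μ_c, μ_i] with μ_c < μ_i *bad* if |T_{ic}| > √(μ_i/μ_c). By (4), a family of pairwise disjoint bad intervals selects a triangular submatrix of T that has these entries on its diagonal. Hence the product of the numbers √(μ_i/μ_c) over the family is at most Γ, and the family has logarithmic measure at most 2 ln Γ. A minimal subcover of a finite family of closed intervals splits into two disjoint families. So the union of all bad intervals has logarithmic measure at most 4 ln Γ.

Next let F(s) = Σ_{c: μ_c ≤ s} √(μ_c/s). We have ∫ F(s) ds/s ≤ 2k, so the set where F > Y has logarithmic measure at most 2k/Y. Let E be the union of this set and the bad intervals. For s ∉ E and i ∈ I with μ_i > s we obtain

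|g^s_i| ≤ Σ_{c: μ_c ≤ s} √(μ_i μ_c) ≤ Y√(sμ_i). ∎

Averaging over many cuts gives the slow transition described in the introduction.

**Lemma 3.2.** There is an integer Λ = 2^{O(K)} such that the following holds. For all real x, z ≥ 0 with Bx = Bz and all M > 0, there is a vector x′ with

- (a) Bx′ = Bz, x′ − x ⊑ z − x and ‖x′ − x‖ ≤ ΛM;
- (b) x′_c = z_c whenever A_{jc} > 0 for some row j with (Ax+Az)_j ≤ M;
- (c) (Ax′)_j ≤ max{(Ax)_j, (Az)_j} + η(Ax+Az)_j for all j.

*Proof.* Put v = z − x and w = A|v|, so that w ≤ Ax+Az. It suffices to find g ∈ ker B with g ⊑ v and ‖g‖ ≤ ΛM such that, for all j,

g_c = v_c if A_{jc} > 0 and w_j ≤ M,  and  (Ag)_j ≤ max{0, (Av)_j} + ηw_j.  (5)

Then x′ = x + g is as required.

*Reducing the support.* Consider the vectors v′ with supp v′ ⊆ supp v and v′_c v_c ≥ 0 for all c that satisfy

Bv′ = 0,  Av′ = Av,  A|v′| = w,  ‖v′‖ = ‖v‖.

They form a polytope that contains v, and its vertices have at most k nonzero entries. Write v as a convex combination of vertices. If each vertex has a suitable vector g, the same combination of these vectors is suitable for v. So we may assume |supp v| ≤ k. Put μ_c = |v_c|.

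*Averaging the cuts.* Set

ζ = η/20,  Y = √(kη),  τ = 2Y/ζ + (4/η) ln(4ak/η),

M₁ = 2k²ΓM,  M₂ = M₁ exp(τ + 4 ln Γ + 2k/Y),  M₃ = kΓM₂/ζ.

Then M₃ = 2^{O(K)} M. With E from Lemma 3.1, choose G ⊂ [M₁,M₂] ∖ E of logarithmic measure τ. Define

ḡ = (1/τ) ∫_G g^s ds/s,  f(μ) = (1/τ) ∫_{G∩[μ,∞)} ds/s.

The function f has values in [0,1] and satisfies |f(μ) − f(μ′)| ≤ |ln(μ/μ′)|/τ. For μ_c ≤ M₁ we have ḡ_c = v_c. Integrating the two bounds of Lemma 3.1 over the cuts s < μ_c gives

|ḡ_c − f(μ_c)v_c| ≤ min{2Yμ_c/τ, kΓM₂} ≤ ζ·min{μ_c, M₃}.  (6)

*Restoring the signs.* Let v = Σ λ_i g_i be a circuit decomposition, and put v^X = Σ min{λ_i, X} g_i. Then v^X ∈ ker B, v^X ⊑ v and ‖v^X‖ ≤ k²ΓX. Since the g_i are integral, |v^X_c| ≥ min{μ_c, X}. Define

g = (1−4ζ) ḡ + 2ζ v^M + 2ζ v^{M₃}.

Then g ∈ ker B and ‖g‖ ≤ k²ΓM₃ = 2^{O(K)}M. For c in the support write g_c = θ_c v_c. These factors have the following properties.

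- If μ_c ≤ M, then θ_c = 1. This gives the first part of (5), because A_{jc} ≥ 1 implies μ_c ≤ w_j.
- We have θ_c ≥ 0, because the term 2ζv^{M₃} outweighs the error in (6).
- We have θ_c ≤ 1. This is clear for μ_c ≤ M₁. Otherwise |v^M_c| ≤ μ_c/2, and so θ_c ≤ (1−4ζ)(1+ζ) + 3ζ ≤ 1.
- By (6), |θ_c − f(μ_c)| ≤ 5ζ = η/4.

In particular, g ⊑ v.

*The rows of A.* Fix j with w_j > 0. The columns with μ_c < ηw_j/(4ak) contribute at most ηw_j/4 to w_j. Every other column with A_{jc} > 0 satisfies ηw_j/(4ak) ≤ μ_c ≤ w_j, and therefore |θ_c − f(w_j)| ≤ η/2. Hence

|(Ag)_j − f(w_j)(Av)_j| ≤ ηw_j.

As f(w_j) ∈ [0,1], the second part of (5) follows. ∎

We enlarge Λ so that Λ ≥ 100·akΓ|𝒞|/η. It is still 2^{O(K)}.

**Lemma 3.3.** Let x ≥ 0 be real and z ≥ 0 integral, with Bx = Bz, and let M ≥ Λ. There is an integral y with By = Bz, y − x ⊑ z − x and ‖y − x‖ ≤ 2ΛM such that

- (Ay)_j = (Az)_j if (Ax+Az)_j ≤ M;
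- (Ay)_j ≤ max{(Ax)_j, (Az)_j} + 2η(Ax+Az)_j for all j.

*Proof.* Take x′ from Lemma 3.2 and a circuit decomposition x′ − z = Σ λ_i g_i. The vector y = z + Σ ⌊λ_i⌋ g_i is integral and lies coordinatewise between x′ and z. Moreover, ‖y − x′‖ ≤ |𝒞|kΓ ≤ ηM/a.

If (Ax+Az)_j ≤ M, then y agrees with z on all columns that meet row j, by Lemma 3.2(b). Any other row changes by at most ηM ≤ η(Ax+Az)_j when we pass from x′ to y. ∎

### 3.2 Proof of Theorem 2.2

Applying Lemma 3.3 at every step would let the errors accumulate. Instead we maintain one fractional vector for each order of magnitude. Each of them slowly follows a corrected copy of the vector above it.

**Feasible vectors.** Let P(t) be the polytope of all x with Bx = Bz(t) and 0 ≤ x_c ≤ max_{s≤t} z_c(s) for all c. Since b(t) is nondecreasing, every x ∈ P(t) has A_{jc}x_c ≤ b_j(t) for all j and c. Hence

(Ax + Az(t))_j ≤ Λ b_j(t).  (7)

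Put S = kΓ. For every x ∈ P(t−1) there is a vector x⁺ ∈ P(t) with ‖x⁺ − x‖ ≤ S. To see this, let β = Bz(t) − Bz(t−1). This is zero or a signed unit vector, so the subdeterminants of [B | −β] are at most Γ. Take a circuit decomposition of the kernel vector (z(t) − x, 1), and add to x the terms whose last coordinate is nonzero. Their coefficients sum to at most 1, and the result lies between x and z(t).

**The layers.** Let ρ = Λ⁵, and let H be the least positive integer with ρ^{H+1} > U. For 1 ≤ h ≤ H put

α_h = Λ/ρ^h,  w_h(t) = max_j φ(b_j(t)/ρ^h).

Here φ is 1 on [1,ρ], is 0 outside (1/2, 2ρ), and is linear on the two remaining intervals. Thus |w_h(t) − w_h(t−1)| ≤ 2/ρ^h.

We maintain vectors x₁, …, x_{H+1} and ψ₁, …, ψ_H in P(t). At time 0 they all equal z(0). At step t we set x_{H+1}(t) = x_{H+1}(t−1)⁺. Then, for h = H, …, 1:

1. Let ξ_h(t) be the vector x′ of Lemma 3.2 for x_{h+1}(t), z(t) and M = Λρ^{h+1}.
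2. Set ψ_h(t) = (1−α_h) ψ_h(t−1)⁺ + α_h ξ_h(t).
3. Set x_h(t) = (1−w_h(t)) x_{h+1}(t) + w_h(t) ψ_h(t).

Finally, y(t) is obtained from x₁(t) and z(t) by Lemma 3.3 with M = Λρ. It lies in P(t), which proves (b) and the equation in (a).

**Bounding the movement.** Let ν_h(t) be the number of pairs (j,i) with i ∈ {h−1, h, h+1} and b_j(t) ≥ ρ^i. Put V_h(t) = S + Λ⁹ν_h(t). This quantity is nondecreasing in t and nonincreasing in h. Since ν_h(t) ≤ 3R, we have S + V_h(t) ≤ Λ¹⁰/10. We prove by downward induction on h that

‖x_h(t) − x_h(t−1)‖ ≤ V_h(t) for all t ≥ 1.  (8)

This is clear for h = H+1. For the induction step write α = α_h, V = V_{h+1}(t) and D = Λ⁷ρ^h. By Lemma 3.2(a), ‖ξ_h(t) − x_{h+1}(t)‖ ≤ D. The distance Δ(t) = ‖ψ_h(t) − x_{h+1}(t)‖ therefore satisfies Δ(0) = 0 and

Δ(t) ≤ (1−α)(Δ(t−1) + S + V) + αD.

Since V is nondecreasing in t, induction on t gives

Δ(t) ≤ D + (1−α)(S+V)/α ≤ Λ⁹ρ^h/5.  (9)

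Consequently,

‖ψ_h(t) − ψ_h(t−1)‖ ≤ S + α(D + Δ(t−1) + S + V) ≤ V + 2S + 2Λ⁸.

The change of w_h contributes at most (2/ρ^h)Δ(t−1) ≤ 2Λ⁹/5 to the movement of x_h. So x_h moves by at most V + Λ⁹.

If w_h(t−1) = w_h(t) = 0, then x_h moves exactly as x_{h+1} does, and (8) holds. Otherwise some row has ρ^{h−1} ≤ b_j(t) < ρ^{h+2}. Then ν_h(t) ≥ ν_{h+1}(t) + 1, and (8) holds again.

By Lemma 3.3, ‖y(t) − x₁(t)‖ ≤ 2Λ⁷. Hence ‖y(t) − y(t−1)‖ ≤ Λ¹⁰, which is (c).

**Bounding the errors.** We have aS/α_h ≤ ηρ^h. So step 2 and induction on t show, for any number X ≥ b_j(0):

if (Aξ_h(s))_j ≤ X for all 1 ≤ s ≤ t, then (Aψ_h(t))_j ≤ X + ηρ^h.  (10)

Fix a row j. If b_j(t) < ρ, then (7) and Lemma 3.3 give (Ay(t))_j = b_j(t). Otherwise let ρ^h ≤ b_j(t) < ρ^{h+1}, where h ≥ 1. We follow row j through the layers h, h−1, …, 1.

*Layer h.* By (7) and Lemma 3.2(b), (Aξ_h(s))_j = b_j(s) for all 1 ≤ s ≤ t. As w_h(t) = 1, (10) gives

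(Ax_h(t))_j ≤ (1+η) b_j(t).  (11)

*Layer h−1, if h ≥ 2.* Let 1 ≤ s ≤ t. If b_j(s) < ρ^h, then (Aξ_{h−1}(s))_j = b_j(s) as before. Otherwise (11) holds at time s, and Lemma 3.2(c) gives (Aξ_{h−1}(s))_j ≤ (1+4η)b_j(s). By (10) and (11), (Ax_{h−1}(t))_j ≤ (1+5η)b_j(t).

*Layers i ≤ h−2.* By (9), layer i changes the row by at most aΛ⁹ρ^i ≤ ηρ^{i+2}. These changes sum to at most 2ηρ^h.

Altogether (Ax₁(t))_j ≤ (1+7η)b_j(t). Lemma 3.3 adds at most 2η(2+7η)b_j(t) ≤ 6ηb_j(t). This proves (a).

**Running time.** The conditions on x⁺ and on x′ are linear, because the signs of the changes are prescribed. We compute both vectors as vertices of linear programs in |𝒞| variables. The constraint matrices are integral, and their subdeterminants have 2^{O(K)} bits. So a common denominator of all maintained vectors grows by at most 2^{O(K)}H² bits per step. A step solves O(H) such programs and computes one circuit decomposition. This gives the claimed running time. ∎

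## 4 Bounds for max-gap(A_δ)

### 4.1 Upper bound for enlarged bins

**Lemma 4.1.** We have gap₄(δ) ≤ 2^{O(1/δ)}.

*Proof.* Use the cells of Section 2 with σ = 1 and N = 1/δ; Lemmas 2.1 and 2.3 do not need N to be an integer. To remove the inequalities, take as columns the pairs (c,c′), where c is a configuration of ILP₁ and c′ ⊆ c. The matrices A and B count only the jobs of c′. Add one column without jobs for unused bins. The bounds of Lemma 2.1 remain valid, so K = O(N).

Let x solve the LP-relaxation. Keeping each slot of type j independently with probability n_j/(A_δx)_j splits x into a vector x̃ on the pairs. Together with the unused bins, it satisfies Ax̃ = (n_j) and ‖x̃‖ = m. A solution of ILP₁ gives an integral vector z with the same two properties.

Lemma 3.3 with M = Λ yields an admissible y with ‖y − x̃‖ ≤ 2^{O(N)}. Realize y by Lemma 2.3, put back the slots of c∖c′, and drop the unused bins. Every bin now has load at most 1 + δ + δ(2+δ) ≤ 1+4δ, so we have a solution of ILP₄.

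Only bins with a marked slot deviate from their configuration c. Their number is at most ‖Ay − Ax̃‖ ≤ 2^{O(N)}. Hence the solution is within distance 2^{O(N)} of x. ∎

### 4.2 Lower bounds

Fix κ ≥ 1 and let δ be sufficiently small. The instance has H *levels*, where H = ⌊log₁₀₀(1/(1000δ))⌋ if κ = 1, and H = 1 otherwise. For 1 ≤ s ≤ H put

λ_s = 100^{−s},  e_s = 10⁴κδλ_s.

Let r be the largest even integer with r ≤ 1/(10⁸κδ), and let ℓ = Hr.

**Chain jobs.** There are ℓ classes 0, …, ℓ−1. Level s consists of the classes i = (s−1)r + i′ with 0 ≤ i′ < r. A *short* job of class i has nominal size λ_s + 1000·i′e_s. A *long* job is larger by e_s if i is even, and by 2e_s if i is odd.

The nominal sizes of level s lie in [λ_s, 1.1λ_s]. The actual sizes are obtained by rounding up to the next value δ(1+δ)^j. This adds less than 2δλ_s and keeps different sizes different.

Let m_i = 2^{⌊i/2⌋}. Each class i ≤ ℓ−2 has m_i long and m_i short jobs. Class ℓ−1 has m_{ℓ−1} short jobs and no long ones.

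**Bins.** For 0 ≤ i ≤ ℓ−2 we plan m_i bins of *kind* i, and m is the total number of these bins. Kind i belongs to the level s of class i. A bin of this kind has one *input slot* of class i, or two if i = 0. It has one *output slot* of class i+1 if i is even, and two if i is odd. So every class has as many slots as jobs. Let Q_i be the total nominal size of short jobs for these slots, plus 2e_s.

For every planned bin we add two more jobs:

- a *blocker*, which leaves free space between 14λ_s and 15λ_s in a bin of size 1+δ;
- a *tuner*, which reduces this free space to a value between Q_i + 6δλ_s and Q_i + 21δλ_s.

Both can be chosen among the sizes δ(1+δ)^j. Indeed, consecutive sizes differ by at most δ ≤ λ_s, and by at most 15δλ_s below 15λ_s. Blockers are larger than 0.8, and tuners of level s lie in [10λ_s, 14λ_s]. The space beside the blocker and tuner of kind i has two properties.

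- (F1) In a bin of size 1+δ, it holds any jobs for the slots whose total nominal size is at most Q_i.
- (F2) In a bin of size 1+κδ, it is less than Q_i + e_s/100.

For (F2) with κ > 1, note that s = 1 and so (κ−1)δ = 100(κ−1)δλ_s.

**Lemma 4.2.** In every packing of the instance into m bins of size 1+κδ, each bin contains a long job.

*Proof.* Each bin contains exactly one blocker, which defines its level. We prove two statements by induction on s. First, every bin of level s contains exactly one tuner of level s; this defines its kind. Second, in every bin the chain jobs of level s match the slots of level s, class by class.

Bins of later levels have less than λ_s free space. By induction and (F2), the same holds for bins of earlier levels that have no slot of level s: their free space is less than 3e₁ < λ_s. The only other earlier bins are those of the last kind of level s−1. They already hold their input job and have less than 2λ_s + 300e_s < 3λ_s left.

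So the tuners of level s lie in bins of level s. No such bin holds two of them, and hence each holds exactly one.

By the bounds above and (F2), no bin can hold more chain jobs of level s than it has slots of level s. The totals agree, so every bin holds exactly that many. The bins of the last kind of level s−1 take jobs of the first class of level s, because a later class is larger by at least 1000e_s.

Now go through the kinds i of level s in increasing order. All unassigned chain jobs of level s have class at least i. The number of those of class i equals the number of input slots of kind i. If i is the last class of the level, we are done. Otherwise, a bin of kind i with too few jobs of class i would exceed its short total by at least 1000e_s, contradicting (F2). So each such bin has exactly the right number of them. Its other chain jobs of level s have class i+1, again by (F2). This completes the induction.

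The bin of kind 0 holds the long job of class 0. By (F2), a bin with a long input has only short outputs. So if all bins of kind i < ℓ−2 have a long input, the m_{i+1} long jobs of class i+1 occupy all input slots of kind i+1. The lemma follows by induction on i. ∎

**The two solutions.** Let X_i be the configuration of kind i, including blocker and tuner, with long inputs and short outputs. Let Y_i have short inputs and long outputs, except that the output of Y_{ℓ−2} is short. By (F1), all of them have size at most 1+δ.

ILP₁ is feasible: put both jobs of class 0 and a short job of class 1 into the bin of kind 0, and use X_i for all other bins.

Using each of X_i and Y_i with value m_i/2 covers every job exactly, so this is a solution of the LP-relaxation. It uses Y_{ℓ−2} with value 2^{ℓ/2−2}. But Y_{ℓ−2} contains no long job. Every solution of ILP_κ becomes a packing when surplus jobs are deleted, so by Lemma 4.2 it does not use Y_{ℓ−2}. Therefore

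gap_κ(δ) ≥ 2^{ℓ/2−2}.

We have ℓ = Θ((1/δ) log(1/δ)) for κ = 1, and ℓ = Θ(1/δ) for fixed κ > 1. Together with Lemma 4.1 we obtain the following theorem.

**Theorem 4.3.** For all sufficiently small δ we have max-gap(A_δ) ≥ 2^{Ω((1/δ) log(1/δ))}. For every fixed κ ≥ 4 we have gap_κ(δ) = 2^{Θ(1/δ)} as δ → 0.

The lower bounds also hold if only basic optimal LP solutions are considered. Because of the blockers, every feasible solution uses exactly m bins, and the variable of Y_{ℓ−2} attains its maximum at a vertex. The first bound also holds for the matrix Ã_δ that [9] uses for uniform processors, since we may take all bins from the block of capacity 1+δ.
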